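# THE PRICE OF A BUDGET IS UNCOMPUTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform awards one contract under a budget, and a contract may need several providers, each working at a given tier. Qualities and cost multipliers are public, and each provider holds one private base cost from a known interval. The price of a budget is the best worst-case welfare ratio $\rho^\star$ of a deterministic truthful budget-feasible mechanism. A closed form was recently found for providers who work alone and offer two tiers. We determine which values $\rho^\star$ takes when up to four providers share a contract. First, over finite markets with rational data, these values are exactly the upper semicomputable numbers in $[0,1]$, even with the numbers of providers and contracts bounded by an absolute constant. Second, no algorithm approximates $\rho^\star$ within any constant factor. Enumeration on finer and finer cost grids converges to it, but at no computable rate. Third, for every factor $C$ there is a single finite market in which some truthful mechanism beats every computable truthful mechanism by that factor. With smaller gaps, the last two results extend to monotone subadditive qualities and to value maximization. For value maximization, the exact threshold question is undecidable for universally truthful randomized mechanisms too. The gaps depend on the budget being exact: given an arbitrarily small overdraft, a finite lookup table attains $\rho^\star$ up to an arbitrarily small additive loss of welfare.

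## 1 INTRODUCTION

Many services are delivered by several providers at once. A question-answering pipeline needs a retriever, a language model and a host, and a shipment needs a carrier for each leg. The platform knows the quality of each combination and how much work it asks of each provider. It does not know the providers' unit costs, and all payments must come out of one budget. We ask how much of the optimal welfare a truthful mechanism can secure in a given market of this kind.

Anonymous (2026) answers this exactly when every contract has one provider and every provider has two tiers. The best ratio is then a piecewise rational function of the public data, and a clipped VCG menu achieves it. That paper also reports a warning. One payment rule had ratio 1 on every profile of a coarse cost grid and did badly once costs were continuous. Two questions arise. Is there a formula, or at least an algorithm, for the price of a budget in general? And how fine must a grid be before enumeration on it can be trusted?

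We show that no such algorithm exists and that no computable resolution is fine enough. Our model differs from that of Anonymous (2026) in two ways: a contract may hire several providers, and base costs have public upper bounds. Types remain single numbers, costs remain linear, and the offline optimum is found by scanning a finite list.

The difficulty comes from information rents. A provider who is hired at a high cost must be left a rent at every lower cost. If one provider is hired at one profile and a second provider at another, both rents fall due at a common lower profile, where the budget may cover only one. A purchase at one profile can therefore forbid a purchase at the next, which forces a different purchase there, and so on. We build markets in which these chains of forced purchases are the runs of a program.

**Contributions.** For finite markets with rational data (Section 3):

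**The possible prices are characterized.** A number in $[0,1]$ is the price of a budget in some market if and only if it is the infimum of a computable sequence of rationals (Theorem 2). Both $1/\pi$ and uncomputable numbers occur.

**Grids converge, at no computable rate.** The grid optima tend to $\rho^\star$ (Theorem 1). Yet separating $\rho^\star\ge\rho$ from $\rho^\star\le\rho^2+\varepsilon$ is as hard as the halting problem (Theorem 3).

**A good mechanism can exist although none can be run.** In one fixed market, truthful mechanisms attain $\rho$ and computable truthful mechanisms attain at most $\rho^2+\varepsilon$ (Theorem 4).

**The obstruction reaches the usual variants.** It persists for free combination of tiers under a monotone subadditive quality, and for the value objective (Theorem 5). Randomization does not make the exact value ratio decidable (Theorem 6).

All claims are unconditional. Theorems 2 to 5 concern deterministic mechanisms. Theorem 6 covers randomized ones but gives no constant gap.

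## 2 RELATED WORK

**Budget-feasible procurement.** Following Singer (2010), most work bounds the ratio over a whole class of valuations. This includes subadditive values (Anagnostides et al., 2026), several units or service levels per seller (Chan & Chen, 2014; Amanatidis et al., 2025), multidimensional sellers (Neogi et al., 2025), and welfare net of costs (Eden et al., 2026; Cui et al., 2026). We take the instance-by-instance question, the multiplier model and the concern about grids from Anonymous (2026). Our results leave class-wide guarantees intact. They show that the best guarantee for a given market cannot be found in general.

**The complexity of designing mechanisms.** Deterministic design over explicitly listed types is NP-hard (Conitzer & Sandholm, 2002), and revenue maximization is hard already for one additive bidder (Daskalakis et al., 2014). Exhaustive computation solves both problems. Lundy & Fu (2020) study the limits of imposing incentive constraints on a discrete set of types only. Truthfulness is known to conflict with *polynomial-time* approximation (Papadimitriou et al., 2008), including in single-crossing domains (Babaioff et al., 2023). In Theorem 4 the conflict is with computability itself. We know of no earlier uncomputability result for worst-case ratios in a finitely described single-parameter market.

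**Borrowed ideas.** Theorem 2 is modelled on Hochman & Meyerovitch (2010), who showed that the entropies of multidimensional shifts of finite type are the non-negative upper semicomputable numbers. Theorem 4 is an analogue of tile sets that admit only non-recursive tilings (Hanf, 1974; Myers, 1974), and it uses recursively inseparable sets in the same way. Counter machines are due to Minsky (1967), and simulating machines by affine maps is standard (Koiran et al., 1994). So is passing from finite to infinite economies by compactness (Gonczarowski et al., 2020). Two rents exhausting one surplus is the familiar obstruction of Myerson & Satterthwaite (1983). The new step is a market in which truthfulness and one budget enforce a computation, together with a mechanism on the whole type space showing that they enforce nothing more.

## 3 PRELIMINARIES

**The procurement environment.** Provider $i\in[n]$ has a private base cost $\theta_i\in[0,\bar\theta_i]$. An instance $I$ consists of the bounds $\bar\theta_i>0$, a budget $B>0$ and a finite list of contracts. Contract $o$ has a quality $q_o\ge0$ and a multiplier vector $\lambda_o\ge0$. It *hires* $i$ if $\lambda_{o,i}>0$, and it costs that provider $\lambda_{o,i}\theta_i$. The tiers of $i$ are its positive multipliers. All public data are rational. Rescaling makes every $\bar\theta_i$ equal to 1.

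**Mechanisms and incentive properties.** A mechanism maps each reported profile to a contract or to $\varnothing$, and to payments $p_i\ge0$. Let $x_i(\theta)$ be the multiplier of $i$ in the outcome, which is 0 for $\varnothing$, and let $U_i=p_i-\theta_ix_i$ be its rent. A mechanism is *admissible* if it is deterministic and has three properties: truthful reporting is dominant (DSIC), $U_i\ge0$ (IR), and $\sum_ip_i\le B$ (BF).

**Welfare benchmark.** Contract $o$ has welfare $q_o-\lambda_o\cdot\theta$ and is *affordable* if $\lambda_o\cdot\theta\le B$. The outcome $\varnothing$ has welfare 0. Let $\mathrm{OPT}(\theta)$ be the largest welfare among $\varnothing$ and the affordable contracts, and let $W_M(\theta)$ be the welfare of mechanism $M$. Define

$$\rho_M=\sup\{\rho\le1: W_M(\theta)\ge\rho\,\mathrm{OPT}(\theta)\text{ for all }\theta\},\qquad \rho^\star(I)=\sup_{M\text{ admissible}}\rho_M\in[0,1].$$

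**Computability.** A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. A mechanism is *computable* if some algorithm returns its outcome at every rational profile. We place no limit on running time and do not ask for the payments.

We use the standard single-parameter facts (Myerson, 1981; Archer & Tardos, 2001).

**Lemma 1** (rents)**.** *(a) Under DSIC, $x_i$ is non-increasing in $\theta_i$. If $\theta'$ is obtained from $\theta$ by raising $\theta_i$, then*

$$U_i(\theta)\ \ge\ U_i(\theta')+(\theta_i'-\theta_i)\,x_i(\theta').\tag{1}$$

*(b) If every $x_i$ is non-increasing in $\theta_i$, then DSIC and IR hold under the payments*

$$p_i(\theta)=\theta_ix_i(\theta)+\int_{\theta_i}^{\bar\theta_i}x_i(\tau,\theta_{-i})\,d\tau.\tag{2}$$

## 4 WHAT A GRID CERTIFIES

Scale all type intervals to $[0,1]$. Let $\rho_k(I)$ be the best ratio when types and reports are restricted to $\{0,1/k,\dots,1\}$. This is a rational number that can be computed: there are finitely many allocation rules, and a linear program decides whether a rule has suitable payments. Put $\Lambda=\max_o\sum_i\lambda_{o,i}$.

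**Theorem 1** (grids and overdrafts)**.** *(a) From $I$ and $k$ one can compute a DSIC, IR mechanism on $[0,1]^n$, given by a finite table, that pays at most $B+\Lambda/k$ and has welfare at least $\rho_k\,\mathrm{OPT}(\theta)-\Lambda/k$. (b) We have $\rho_k\ge\rho^\star$ for all $k$, and $\rho_k\to\rho^\star$. Some admissible mechanism attains $\rho^\star$.*

Thus every strict upper bound on $\rho^\star$ has a finite certificate, and $\rho^\star$ is upper semicomputable. The next section shows that there is no other restriction on it.

## 5 THE PRICE OF A BUDGET FOR JOINT CONTRACTS

Call an instance *small* if it has at most $N$ providers and at most $N$ contracts, and each contract hires at most four providers. Here $N$ is an absolute constant, fixed in the proof by a choice of universal machine.

**Theorem 2** (the possible prices)**.** *For $\alpha\in[0,1]$ the following are equivalent: (a) $\alpha$ is upper semicomputable; (b) $\alpha=\rho^\star(I)$ for some instance; (c) $\alpha=\rho^\star(I)$ for some small instance.*

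**Theorem 3** (an undecidable gap)**.** *Fix rationals $0<\rho<1$ and $\rho^2<\rho'<\rho$. There is an algorithm that converts a Turing machine into a small instance $I$ such that $\rho^\star(I)\ge\rho$ if the machine runs forever and $\rho^\star(I)\le\rho'$ if it halts.*

**Corollary 1.** *(a) No algorithm approximates $\rho^\star$ within a constant factor, or within a fixed additive error below $1/8$. (b) No computable function $k(I)$ satisfies $\rho_{k(I)}(I)\le\rho^\star(I)+0.24$ on all small instances. (c) If ZFC is consistent, there is a small instance with $\rho^\star\ge1/2$ for which ZFC does not prove $\rho^\star>0.26$.*

Both theorems come from one construction, which turns a program into a market.

### 5.1 REGISTER PROGRAMS

Rents transmit only inequalities, so we need a model of computation that never sets a number exactly.

**Definition 1** (register program)**.** A program $P$ has finitely many registers, including an output register $z$. Their contents form a vector $r$ with entries in $[0,1]$. The program is a finite digraph with no loops or 2-cycles and with in- and out-degrees at most 2. It has a node *start* without predecessors and a node *stop* without successors, both of which leave $r$ unchanged. Every other node has one of three kinds.

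- $\mathrm{lower}(y)$ replaces $r_y$ by any value in $[0,r_y]$.
- $\mathrm{raise}(y)$ replaces $r_y$ by any value in $[r_y,1]$.
- $\mathrm{test}(y>a+by')$ leaves $r$ unchanged and can be passed only if $r_y>a+br_{y'}$. Here $y'\ne y$, and $a\in[-1,1]$ and $b\in[0,2]$ are rational.

Lower and raise nodes have at most one predecessor and at most one successor.

A *run* is a sequence $(s_0,r^0),\dots,(s_k,r^k)$ in which $s_{j-1}\to s_j$ is an arc and node $s_j$ can turn $r^{j-1}$ into $r^j$. The vector $r^0$ is arbitrary. A run from start to stop is *complete*, and its *output* is $2r^k_z-1$. We require all outputs to be non-negative. Write $\omega(P)$ for their infimum, with $\omega(P)=\infty$ if there is no complete run.

**Lemma 2** (a universal program)**.** *Let $E_0,E_1,\dots$ be a standard enumeration of the recursively enumerable sets of dyadic rationals in $[0,1)$. There are programs $P_e$, computable from $e$ and all with the same digraph and registers, such that $\omega(P_e)=\inf E_e$.*

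### 5.2 THE MARKET OF A PROGRAM

Fix rationals $\eta\in(0,1)$, $D$ and $m$ with

$$100<\eta^2D\le m\le\eta D-99.\tag{3}$$

Give each node $s$ an affine function $f_s(r)=a_s+b_sr_{y'_s}$. At a test node it is the right-hand side of the test. At stop it is $-1+2r_z$, and at every other node it is the constant $-1$. The *threshold* of $s$ is

$$t_s(r)=99-f_s(r)\in[96,100].$$

Also put $\beta_s=100/(99-a_s)\ge1$, $L=10^4$ and $\mu=1/500$, so that $\mu L=20$.

**Definition 2** (the market $I(P)$)**.** The budget is $B=100$. The providers are:

- a *host* $h$, with cost $\theta_h\in[0,1]$;
- one provider for each register $y$, with cost $r_y\in[0,1]$;
- one provider for each node $s$, with cost $\gamma_s\in[0,L]$.

Table 1 lists the contracts.

Table 1: The contracts of $I(P)$. The coefficients of each cost are the multipliers.

| contract | present for | cost | quality |
|---|---|---|---|
| idle | | $\theta_h$ | $\eta^2D$ |
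| consolation $C$ | | $\theta_h+\gamma_{\rm stop}$ | $m+99$ |
| forward $F_s$ | $s\ne$ start's end node stop | $\theta_h+\kappa\gamma_s+\mu\sum_{s\to s'}\gamma_{s'}$, plus $r_y$ if $s$ is $\mathrm{lower}(y)$ | $\eta D$ |
| reverse $R_s$ | $s\ne$ start | $\theta_h+\kappa\gamma_s+\mu\sum_{s'\to s}\gamma_{s'}$, plus $r_y$ if $s$ is $\mathrm{raise}(y)$ | $\eta D$ |
| test $T_s$ | $s=\mathrm{test}(y>\cdot)$ | $\theta_h+\gamma_s+r_y$ | $\eta D$ |
| pair $J_{ss'}$ | $s\ne s'$ | $\theta_h+0.39(\gamma_s+\gamma_{s'})$ | $\eta D$ |
| premium $G_s$ | all $s$ | $\theta_h+\beta_s(\gamma_s+b_sr_{y'_s})$ | $D+100$ |

Every node but stop has a forward contract, and every node but start has a reverse contract. In a forward or reverse contract that hires $j$ neighbouring nodes and $l$ registers,

$$\kappa=(99-20j-l)/100\in[0.59,\,0.99].$$

The contracts $F_s,R_s,T_s,J_{ss'}$ are called *working*. Every contract hires at most four providers.

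**Proposition 1** (the market prices the program)**.** *With $\eta_D=\eta-200/(\eta D)$,*

$$\min\Big\{\eta_D,\ \frac{m+\omega(P)}D\Big\}\ \le\ \rho^\star(I(P))\ \le\ \frac{m+\omega(P)}D .$$

*Proof sketch; Appendix A.* Represent "the program is at $s$ with registers $r$" by the profile where node $s$ costs $t_s(r)$, the other nodes cost $L$, and the host costs 0. The optimum can just afford $G_s$ there. A mechanism cannot, because it owes the host a rent, so it needs one of $F_s,R_s,T_s$.

At start only $F_s$ exists. Buying $F_s$ promises a rent to each successor $s'$, and buying $R_{s'}$ would promise a rent to $s$. The budget cannot pay both when $s$ and $s'$ are cheap together, so $R_{s'}$ is excluded. The contract $T_{s'}$ fits the budget only if the test at $s'$ fails. The obligation to buy forward therefore follows every run. At stop there is no forward contract, and the best remaining choice is $C$, whose welfare records the output.

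Conversely, buy forward exactly at the reachable configurations. This rule is monotone, and it never owes both rents of an arc. □

## 6 GOOD MECHANISMS THAT CANNOT BE RUN

Theorem 3 rules out one design procedure for all markets. It leaves open that each market has a good mechanism which someone could discover and then implement. This fails as well.

**Theorem 4** (truthfulness against computability)**.** *Fix rationals $0<\rho<1$ and $\rho^2<\rho'<\rho$. There is an instance, with at most four providers per contract, in which some admissible mechanism has ratio at least $\rho$ and every computable admissible mechanism has ratio at most $\rho'$.*

*Proof sketch; Appendix A.* A good mechanism must buy forward at every configuration reachable from start. It must not do so at any configuration from which stop is reachable. We choose a program for which these two sets are disjoint but no decidable set separates them. □

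The factor $\rho/\rho'$ can be made arbitrarily large. In the same market, Theorem 1(a) gives a finite table with ratio at least $\rho-\varepsilon$ that overspends by at most $\varepsilon$, for any $\varepsilon>0$.

## 7 SUBADDITIVE QUALITY, VALUE AND RANDOMIZATION

The budget-feasible literature usually lets the buyer combine sellers freely and maximize quality without subtracting costs. We call that the *value objective*. We call an instance *subadditive* if every choice of at most one tier per provider is available, and quality is monotone in the multiplier vector with $q(0)=0$ and $q(x\vee x')\le q(x)+q(x')$.

**Theorem 5** (the usual variants)**.** *Theorems 3 and 4 hold for the value objective. If $\rho\ge0.85$, they hold under either objective for subadditive instances, without the limit of four providers per contract. The numbers of providers and tiers remain bounded by an absolute constant.*

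A *universally truthful* mechanism is a probability distribution over admissible mechanisms. Its ratio compares its expected objective with the optimum, profile by profile.

**Theorem 6** (randomized mechanisms)**.** *Under the value objective, there is an algorithm that converts a Turing machine into a small instance with the following property. If the machine runs forever, a deterministic admissible mechanism has ratio at least $1/2$. If it halts, the supremum of the ratios of universally truthful mechanisms is below $1/2$.*

The gap we obtain here shrinks with the running time of the machine, because a random mechanism can spread its failures along the run.

## 8 CONCLUSION

The closed form for two-tier providers who work alone has no counterpart for joint contracts. With four providers to a contract, the price of a budget ranges over all upper semicomputable numbers in $[0,1]$. Enumeration can refute any false guarantee, but no procedure confirms all true ones, and the mechanisms that meet a true guarantee may all be uncomputable. Allowing a small overdraft makes the design problem finite again.

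Our markets are engineered, and the proof uses the public upper bounds on costs. We do not know whether the results hold for unbounded costs, for two providers per contract, or for submodular qualities. We also do not know whether the best randomized ratio can be approximated.

## A PROOFS

### A.1 THEOREM 1

(a) Take an optimal mechanism on the grid. Let $M_k$ round every report down to the grid, use the grid outcome, and pay according to (2). The allocation is monotone, so $M_k$ is DSIC and IR.

Fix $i$ and the other providers' rounded reports, and let $x(l)$ be the multiplier of $i$ at report $l/k$. If $\theta_i$ rounds to $j/k$, then $M_k$ pays $i$

$$\tfrac jk\,x(j)+\tfrac1k\textstyle\sum_{l=j}^{k-1}x(l).$$

By repeated use of (1), which also holds on the grid, the grid mechanism pays at least $\frac jkx(j)+\frac1k\sum_{l=j+1}^{k}x(l)$. The excess is at most $x(j)/k$, so the total payment is at most $B+\Lambda/k$.

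Rounding down does not decrease OPT, and it changes the welfare of any contract by at most $\Lambda/k$. Since $\rho_k\ge0$, the welfare bound follows.

(b) Restricting a mechanism to the grid gives $\rho_k\ge\rho^\star$. Take a subsequence along which $\rho_k$ tends to $\bar\rho=\limsup\rho_k$. At each profile, the outcome and payments of $M_k$ lie in a fixed compact set. By Tychonoff's theorem the subsequence has a cluster point $M$ in the product topology.

Each DSIC or IR constraint is a closed condition, so $M$ satisfies it. The bounds in (a) give $\sum_ip_i\le B$ and $W_M\ge\bar\rho\,\mathrm{OPT}$ at every profile. Hence $\rho^\star\ge\rho_M\ge\bar\rho$. □

### A.2 LEMMA 2

A nondeterministic counter machine is a finite flowchart over finitely many counters with values in $\mathbb N$. It has four kinds of instruction:

- increment a counter;
- decrement a counter, passable only if it is positive;
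- check that a counter is zero, passable only if it is;
- print a binary digit.

A halting computation that prints $d_1,\dots,d_k$ *yields* the binary fraction $0.d_k\cdots d_1$. Counter machines simulate Turing machines (Minsky, 1967). Hence there is one machine whose halting computations from counters $(e,0,\dots,0)$ yield exactly the members of $E_e$. It guesses a dyadic number, verifies membership, and prints the digits.

**Assignments.** Write $y\Leftarrow a+by'$ for the sequence $\mathrm{lower}(y)$, $\mathrm{raise}(y)$, $\mathrm{test}(y>a+by')$. This sets $y$ to an arbitrary value in $[0,1]$ above $a+by'$, and it blocks if there is none.

With a scratch register $w$, write $y\leftarrow a+by$ for $w\Leftarrow y$ followed by $y\Leftarrow a+bw$. Since $b\ge0$, the new value always exceeds $a+by$. If $y<1$ and $0\le a+by<1$, it can be made arbitrarily close to $a+by$.

**Translation.** Give each counter two registers $u,v$, and translate the instructions as follows.

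| instruction | translation |
|---|---|
| initialize to $c$ | $u\Leftarrow2^{-c-1}$; $\ v\Leftarrow\frac12-2^{-c-1}$ |
| increment | $u\leftarrow\frac12u$; $\ v\leftarrow\frac14+\frac12v$ |
| decrement | $w\Leftarrow\frac12+u$; $\ u\leftarrow2u$; $\ v\leftarrow-\frac12+2v$ |
| check zero | $w\Leftarrow\frac34+v$ |
| print $d$ | $z\leftarrow\frac d2+\frac12z$ |

The program initializes all counters and follows the flowchart. When the machine halts, the program prints one extra digit 1 and goes to stop. To meet the conditions on the digraph, insert always-true tests $y>-1$ along arcs and use binary trees of them for branching and merging. Only the initialization constants depend on $e$.

Let $\zeta$ be the binary fraction printed so far, initially 0. For a counter of value $c$, define *errors* by

$$u=2^{-c}\big(\tfrac12+\varepsilon_u\big),\qquad v=\tfrac12-2^{-c}\big(\tfrac12-\varepsilon_v\big),\qquad z=\zeta+\varepsilon_z .$$

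Applied exactly, the increment and decrement maps preserve $\varepsilon_u$ and $\varepsilon_v$, and printing halves $\varepsilon_z$.

**Every run from start is a computation.** After initialization all errors are non-negative. They remain so, because assignments only overshoot. A decrement can be passed only if $u<\frac12$, which forces $c>0$. A zero check can be passed only if $v<\frac14$, which forces $c=0$.

A complete run therefore follows a halting computation. If that computation yields $\omega$, the run ends with $z\ge(1+\omega)/2$, so its output is at least $\omega\ge0$.

**Every computation can be followed.** Suppose all counter errors lie in $[0,\frac14)$ and $z<1$. Then $0<u<\frac34$ and $0\le v<\frac12$. Moreover $u<\frac38$ when $c>0$, and $v<\frac14$ when $c=0$.

So the translation of any legal instruction can be passed, keeping $z<1$ and increasing each error by as little as we wish. Any finite computation can thus be followed from such a state with arbitrarily small total growth of the errors. Starting with $z=0$ and small initial errors gives outputs arbitrarily close to any $\omega\in E_e$. Hence $\omega(P_e)=\inf E_e$. □

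### A.3 PROPOSITION 1: THE UPPER BOUND

For a set $S$ of one or two nodes, the *witness* $[S;r]$ is the profile with register costs $r$, with $\theta_h=0$, with $\gamma_s=t_s(r)$ for $s\in S$, and with $\gamma_s=L$ otherwise. At a witness, $G_s$ costs exactly 100 for $s\in S$ and more for $s\notin S$. In particular $\mathrm{OPT}\ge D$.

Say that $M$ *covers* a contract $o$ at $\theta$ if $x(\theta)\ge\lambda_o$ coordinatewise. Say that $M$ is *compliant* at a witness if it covers a working contract there and pays the host at least 1. If $M$ is admissible and compliant, then every contract $o$ that it covers satisfies

$$\sum_{i\ne h}\lambda_{o,i}\theta_i+\sum_{i\ne h}U_i\ \le\ 99.\tag{4}$$

We call the first sum the *net cost* of $o$.

**Lemma 3** (good mechanisms comply)**.** *Let $\omega\ge0$, and let $M$ be admissible with $\rho_M>(m+\omega)/D$. Then $M$ is compliant at every witness $[S;r]$ for which $\mathrm{stop}\notin S$ or $2r_z-1\le\omega$.*

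*Proof.* Raise $\theta_h$ to 1. The idle contract is affordable and has positive welfare, so $M$ buys some contract. Every contract hires the host with multiplier 1. By (1), the host is paid at least 1 at the witness.

The contract bought at the witness therefore costs at most 99, so it is not premium. Its welfare is at least $\rho_MD>m+\omega$. The idle contract has welfare $\eta^2D\le m$. The contract $C$ is unaffordable if $\mathrm{stop}\notin S$, and otherwise its welfare is

$$m+99-(100-2r_z)\le m+\omega.$$

So the contract bought is working. □

The *witnesses of a run* $(s_0,r^0),\dots,(s_k,r^k)$ are $[s_0;r^0]$ and, for $1\le j\le k$, the profiles $[s_{j-1},s_j;r^{j-1}]$, $[s_j;r^{j-1}]$ and $[s_j;r^j]$.

**Lemma 4** (forward purchases follow runs)**.** *Let $M$ be admissible and compliant at all witnesses of a run. Suppose that $s_0$ is start, or that $M$ covers $F_{s_0}$ at $[s_0;r^0]$. Then $s_k$ is not stop, and $M$ covers $F_{s_k}$ at $[s_k;r^k]$.*

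*Proof.* At $[s;r]$, every working contract other than $F_s,R_s,T_s$ costs at least $0.39L$. So $M$ covers one of those three. At start only the forward contract exists, so in both cases $M$ covers $F_{s_0}$ at $[s_0;r^0]$. The induction step has two parts.

*Crossing an arc.* Let $s\to s'$, and suppose $M$ covers $F_s$ at $[s;r]$. We claim that it does not cover $R_{s'}$ at $[s';r]$.

Suppose it does. The profile $[s,s';r]$ arises from $[s;r]$ by lowering $\gamma_{s'}$ from $L$ to at most 100. By (1), at this profile $U_{s'}\ge\mu(L-100)=19.8$. Comparing with $[s';r]$ gives $U_s\ge19.8$ in the same way. By (4), some working contract has net cost at most $59.4$ at $[s,s';r]$.

But every node costs at least 96 there. So a pair contract has net cost at least $0.39\cdot192>74$, and a test contract has net cost at least 96. Forward and reverse contracts of nodes outside $\{s,s'\}$ are unaffordable. In a forward or reverse contract of $s$ or $s'$, all but at most one of the $j$ neighbours cost $L$, so its net cost is at least

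$$96\kappa+20(j-1)=75.04+0.8j-0.96\,l>74.$$

This contradiction proves the claim.

*Passing a node.* Suppose $M$ does not cover $R_s$ at $[s;r]$, and that $s$ turns $r$ into $r'$. The node $s$ is not stop, because stop has neither a forward nor a test contract. We show that $M$ covers $F_s$ at $[s;r']$.

- If $s$ is a test on $y$, then $r'=r$ and $r_y>f_s(r)$. The net cost of $T_s$ is $99-f_s(r)+r_y>99$, so $M$ covers $F_s$.
- If $s$ is $\mathrm{lower}(y)$, then $M$ covers $F_s$ at $[s;r]$, and this contract hires $y$. If $r'_y<r_y$, then (1) gives $U_y\ge r_y-r_y'>0$ at $[s;r']$. There $R_s$ has net cost exactly 99, so (4) excludes it.
- If $s$ is $\mathrm{raise}(y)$, then $M$ covers $F_s$ at $[s;r]$, with net cost exactly 99. So $U_y=0$ there. If $r'_y>r_y$, covering $R_s$ at $[s;r']$ would give $U_y\ge r_y'-r_y>0$ at $[s;r]$. So $R_s$ is again excluded.

In the last two cases $t_s\equiv100$, so the two witnesses differ only in the cost of $y$, as (1) requires. If $r'=r$ there is nothing further to show. □

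Now let a complete run have output $\omega$. If some admissible $M$ had $\rho_M>(m+\omega)/D$, it would be compliant at all witnesses of the run by Lemma 3. This contradicts Lemma 4. Taking the infimum over complete runs gives the upper bound. □

### A.4 PROPOSITION 1: THE MECHANISM

Let $\mathrm{Out}_s$ be the set of vectors $r$ such that some run from start ends in $(s,r)$. For start this is the whole cube. Define

$$\sigma_s(r)=\begin{cases}F_s&\text{if }r\in\mathrm{Out}_s\text{ and }s\ne\text{stop},\\ C&\text{if }r\in\mathrm{Out}_s\text{ and }s=\text{stop},\\ T_s&\text{if }s\text{ is a test on }y\text{ and }r_y\le f_s(r),\\ R_s&\text{otherwise.}\end{cases}$$

The cases are disjoint. Every node can pass a vector unchanged, unless it is a test that the vector fails. Therefore

$$s\to s'\ \text{ and }\ \sigma_s(r)=F_s\quad\Longrightarrow\quad\sigma_{s'}(r)\ne R_{s'}.\tag{5}$$

Call a node *cheap* if $\gamma_s\le100$, and fix an order on the nodes. The mechanism $M_P$ chooses as follows and pays according to (2).

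1. If at least two nodes are cheap, buy $J_{ss'}$ for the first two of them.
2. If $s$ is the only cheap node and $\gamma_s\le t_s(r)$, buy $\sigma_s(r)$.
3. Otherwise buy the idle contract.

**Monotonicity and payments.** The host always has multiplier 1 and is paid 1.

A register $y$ is hired only in case 2, and only when $s$ lowers, raises or tests $y$. Neither the set of cheap nodes nor $t_s$ then depends on $r_y$. The condition for hiring $y$ is:

- at a lower node, $r\in\mathrm{Out}_s$;
- at a raise node, $r\notin\mathrm{Out}_s$;
- at a test node, $r_y\le f_s(r)$.

Each condition is preserved when $r_y$ decreases. So $x_y$ is monotone. The payment to $y$ is at most 1, and under $T_s$ it is at most $f_s(r)$.

For a node $s$, fix all other reports and count the other cheap nodes.

- *None.* The multiplier of $s$ is constant on $[0,t_s(r)]$ and zero above. When hired, $s$ is paid that multiplier times $t_s(r)$.
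- *At least two.* The multiplier is constant on $[0,100]$, equal to $0.39$ or 0, and it is zero above. The payment is at most 39.
- *Exactly one, $s'$.* The multiplier is $0.39$ on $[0,100]$. On $(100,L]$ it is constant, equal to $\mu$ or 0, and it equals $\mu$ only if $\sigma_{s'}(r)$ hires $s$. When hired above 100, $s$ is paid $\mu L=20$. On $[0,100]$ it is paid 39, plus $19.8$ if its multiplier above 100 is $\mu$.

All allocations are monotone, so $M_P$ is DSIC and IR. Providers that are not hired receive nothing.

**Budget.** We go through the contracts that $M_P$ buys.

- The idle contract pays 1.
- A forward or reverse contract pays at most $1+100\kappa+20j+l=100$.
- A test contract pays at most $1+t_s(r)+f_s(r)=100$.
- The contract $C$ is bought only if $2r_z-1$ is an output. Then $r_z\ge\frac12$, and the payment is $1+(100-2r_z)\le100$.
- A pair contract with three or more cheap nodes pays at most $1+78$.
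- Suppose exactly $s$ and $s'$ are cheap. By (5) and the absence of 2-cycles, it cannot happen that $\sigma_s(r)$ hires $s'$ and $\sigma_{s'}(r)$ hires $s$. The payment is at most $1+78+19.8<100$.

Hence $M_P$ is admissible.

**Welfare.** Suppose no premium contract is affordable. Then $\mathrm{OPT}\le\eta D$, and $M_P$ obtains at least $\eta^2D-100$. The ratio is at least $\eta_D$.

Suppose $G_s$ is affordable. Then $\gamma_s\le t_s(r)$, so case 1 or case 2 applies. If the contract bought is working, the ratio is at least $(\eta D-100)/(D+100)\ge\eta_D$.

Otherwise the contract is $C$. Then stop is the only cheap node, and $\omega=2r_z-1$ is an output of $P$. The only affordable premium contract is $G_{\rm stop}$. Write its cost $\theta_h+\gamma_{\rm stop}+2r_z$ as $100-\delta$ with $\delta\ge0$. Then $\mathrm{OPT}=D+\delta$, and $C$ has welfare $m+\omega+\delta$. Since $m+\omega\le D$, the ratio is at least $(m+\omega)/D\ge(m+\omega(P))/D$. □

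### A.5 THEOREMS 2 AND 3, AND COROLLARY 1

The instances $I(P_e)$ all have the same numbers of providers and contracts. Let $N$ exceed both numbers by at least two.

*Proof of Theorem 2.* Clearly (c) implies (b), and (b) implies (a) by Theorem 1. Assume (a).

For $\alpha=1$, take $B=1$, one provider with cost in $[0,1]$, and one contract of quality 2 and cost $\theta_1$. Always buying it at price 1 is optimal.

For $\alpha=0$, use two such providers and cost $\theta_1+\theta_2$. A positive ratio requires buying at $(1,0)$ and at $(0,1)$. By (1), the payments at $(0,0)$ would then total at least 2.

For $0<\alpha<1$, choose a rational $\eta$ with $\eta^2<\alpha<\eta$. For a large integer $D$ and $m=\lfloor\alpha D\rfloor$, condition (3) holds and $\eta_D>\alpha$. The number $\omega=\alpha D-m\in[0,1)$ is upper semicomputable, so the dyadic rationals in $(\omega,1)$ form some $E_e$. Lemma 2 and Proposition 1 give

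$$\rho^\star(I(P_e))=(m+\omega)/D=\alpha.\qquad\square$$

*Proof of Theorem 3.* Choose a rational $\eta\in(\rho,\sqrt{\rho'})$ and put $m=\eta^2D$. Take $D$ so large that (3) holds and

$$\eta_D>\rho,\qquad (m+1)/D<\rho'.\tag{6}$$

Given a Turing machine, compute $e$ such that $E_e=\{0\}$ if the machine halts and $E_e=\emptyset$ otherwise. Apply Proposition 1 to $P_e$. □

*Proof of Corollary 1.* (a) In Theorem 3, the quotient $\rho/\rho'$ can be arbitrarily large, and $\rho-\rho'$ can be arbitrarily close to $1/4$.

(b) Take $\rho=1/2$ and $\rho'=0.255$. Checking whether $\rho_{k(I)}(I)\ge1/2$ would decide halting.

(c) With the same parameters, use a machine that searches for a contradiction in ZFC. The proof of Theorem 3 is carried out in ZFC, so a proof of $\rho^\star>0.26$ would prove the consistency of ZFC. Gödel's second incompleteness theorem excludes this. □

### A.6 THEOREM 4

There are disjoint recursively enumerable sets $A,A'\subseteq\mathbb N$ such that no decidable set contains $A$ and avoids $A'$ (Kleene; see Rogers, 1967). Build a counter machine with two phases and no print instructions.

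- Started from zero counters, the first phase can finish with exactly the counter vectors $(e,0,\dots,0)$ for $e\in A$.
- Started from $(e,0,\dots,0)$, the second phase halts if and only if $e\in A'$.

Translate the machine as in A.2. Between the phases, insert a raise node for every register other than $z$, and call the last of these nodes $s^*$. Let $P$ be the resulting program, and choose the parameters as in (6).

Raising registers keeps the errors non-negative, so every run from start still follows a computation. Since $A\cap A'=\emptyset$, there is no complete run. By A.4, $M_P$ has ratio at least $\eta_D>\rho$.

Let $r^{(e)}$ encode the counters $(e,0,\dots,0)$ with every counter error equal to $\frac18$, and with $w=1$ and $z=0$. This vector is rational and computable from $e$. By A.2 it has two properties.

- If $e\in A$, some run leads from start to $(s^*,r^{(e)})$. Follow the first phase with errors below $\frac18$, then raise the registers.
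- If $e\in A'$, some run leads from $(s^*,r^{(e)})$ to stop, because the errors are below $\frac14$.

Let $M$ be admissible with $\rho_M>\rho'$. By (6) and Lemma 3 with $\omega=1$, it is compliant at every witness. By Lemma 4, the set

$$\{e:\ M\text{ covers }F_{s^*}\text{ at }[s^*;r^{(e)}]\}$$

contains $A$ and avoids $A'$. If $M$ were computable, this set would be decidable. □

### A.7 THEOREM 5

**Subadditive instances.** Since $\eta>\rho\ge0.85$, we have $\eta^4>\frac12$. So for large $D$ the number $q_0=(D+100)/2$ satisfies

$$q_0\le\eta^2(\eta^2D-1).\tag{7}$$

Keep the providers and tiers of $I(P)$. Allow every non-zero vector $x$ of tiers, with quality

$$q(x)=\max\big(\{q_0\}\cup\{q_o:\ o\text{ in Table 1},\ \lambda_o\le x\}\big).$$

This function is monotone. Its values on non-zero vectors lie in $[q_0,2q_0]$, so it is subadditive.

Each vector $x$ either has quality $q_0$, or is *dominated*: some contract $o$ of Table 1 has $\lambda_o\le x$ and $q_o=q(x)$. The idle contract always has welfare at least $\eta^2D-1\ge q_0$. Hence OPT is unchanged, and $M_P$ keeps its guarantee.

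Lemma 3 also survives. A vector that does not hire the host has quality $q_0$. By (7), its welfare is at most $\eta^2\,\mathrm{OPT}<\rho_M\,\mathrm{OPT}$. So the host is still hired at $\theta_h=1$.

The vector bought at the witness has welfare above $m+\omega\ge q_0$, so it is dominated by some $o$. This contract costs at most 99 and has welfare above $m+\omega$. As before, it must be working, and $M$ covers it.

Lemma 4 refers only to covering, so it applies unchanged. The proofs of Theorems 3 and 4 now go through.

**The value objective.** Let $q_{\min}$ be the least quality of a contract. The welfare of an affordable contract lies between $1-100/q_{\min}$ times its quality and its quality. For an admissible mechanism, each of the two ratios is therefore at least $1-100/q_{\min}$ times the other.

As $D\to\infty$ this factor tends to 1, while $\eta_D\to\eta>\rho$ and $(m+1)/D\to\eta^2<\rho'$. A large $D$ gives both theorems for the value objective. □

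### A.8 THEOREM 6

Take the program $P=P_e$ from the proof of Theorem 3, and change its market in three ways.

- Delete $C$.
- Give the idle, working and premium contracts qualities 1, 2 and 4.
- Add providers $g,g'$ with costs in $[0,1]$, and replace $\theta_h$ by $\theta_g+\theta_{g'}$ in every premium contract.

Suppose there is no complete run. Then $M_P$ never uses $C$ and remains admissible. It buys a working contract whenever a premium contract is affordable, and it always buys something. Its value ratio is at least $1/2$.

Suppose there is a complete run, with $H$ witnesses. Choose $\ell\in(0,1)$ smaller than every margin $r_y-f_s(r)$ by which the run passes a test, and smaller than every non-zero change that it makes to a register. For $\xi\in[0,\ell]$, modify each witness $[S;r]$ by setting

$$\theta_h=1,\qquad\theta_g=\xi,\qquad\theta_{g'}=\ell-\xi,\qquad\gamma_s=t_s(r)-\ell/\beta_s\quad(s\in S).$$

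Then $G_s$ costs exactly 100 for $s\in S$, so the optimal value is 4. Every admissible mechanism has the following two properties.

*(i) For each $\xi$, it fails to buy a working contract at one or more of the $H$ modified witnesses.* Otherwise IR makes it pay the host at least 1 at all of them, so (4) holds. Net costs of working contracts have fallen by at most $\ell$ at one-node witnesses, and by at most $2\ell$ at two-node witnesses. By the choice of $\ell$, every violation of (4) in the proof of Lemma 4 is still a violation. That proof then shows that the run does not end at stop, which is false.

*(ii) For each witness, it buys a premium contract for at most one $\xi$.* Suppose it does so for $\xi<\xi'$, and consider the profile with $(\theta_g,\theta_{g'})=(\xi,\ell-\xi')$. By monotonicity $g$ is hired there. So the contract is premium, and it costs at least $100-(\xi'-\xi)$. By (1), each of $g$ and $g'$ has rent at least $\xi'-\xi$. The total payment exceeds 100.

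Now fix a distribution over admissible mechanisms, and take $K$ distinct values of $\xi$. By (ii), for one of these values the probability of a premium purchase at any of the $H$ witnesses is at most $H/K$.

When there is no such purchase, (i) bounds the sum of the $H$ values obtained by $2H-1$. In all cases that sum is at most $4H$. Hence at some witness the expected value is at most

$$2-\frac1H+\frac{4H}K .$$

Letting $K\to\infty$ bounds the ratio by $\frac12-\frac1{4H}$. The number $H$ does not depend on the mechanism, so the supremum is below $1/2$. □
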